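# Every Linear Operator on Symmetric Matrices is a Sum of $(2-\sqrt2)mn/4+O(m+n)$ Lyapunov Terms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a linear operator from real symmetric $n\times n$ matrices to real symmetric $m\times m$ matrices, such as the constraint operator of a semidefinite program. Vanderbei and Yang observed that it can be written as

$$A(X)=\sum_{i=1}^{\ell}\left(M_iXN_i^T+N_iXM_i^T\right).$$

We ask how many terms are needed. We prove that the worst case is

$$\ell=\frac{2-\sqrt2}{4}\,mn+\Theta(m+n),$$

and that almost every operator is within $O(m+n)$ of the worst case. We also consider sums of $p$ terms $MXM^T$ and $q$ terms $-NXN^T$. For fixed $\alpha,\beta>0$ and all sufficiently large $m$ and $n$, every operator has such a representation with $p\le\alpha mn$ and $q\le\beta mn$ if and only if $\alpha+\beta>1-1/\sqrt2$.

Key words: semidefinite programming, Lyapunov operators, biquadratic forms.

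AMS 2020 Subject Classification: Primary 15A69, Secondary 90C22, 11E25

## 1 Introduction.

Write $\mathcal S^n$ for the real symmetric matrices of order $n$. The constraints of a semidefinite program are $A(X)=B$ and $X\succeq0$, where $A:\mathcal S^n\to\mathcal S^m$ is linear. Vanderbei and Yang [12] singled out the *simple operators*

$$X\mapsto MXM^T \tag{1.1}$$

and the *Lyapunov terms*

$$X\mapsto MXN^T+NXM^T, \tag{1.2}$$

where $M$ and $N$ are real $m\times n$ matrices. They solved the program explicitly when $A$ is simple, and they showed that every $A$ is a sum of Lyapunov terms. Their proof uses up to $m^2n^2$ terms.

Let $\ell(A)$ be the least number of terms in such a sum, and let $\ell(m,n)$ be its maximum over all $A$. Put

$$\theta=1-\frac1{\sqrt2}=0.2928\ldots$$

We prove that, for all $m,n\ge1$,

$$\frac\theta2\,mn+\frac{m+n}8\;\le\;\ell(m,n)\;\le\;\frac\theta2\,mn+11(m+n+4). \tag{1.3}$$

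A finer question keeps track of signs. Call $(p,q)$ *sufficient* if every $A:\mathcal S^n\to\mathcal S^m$ has the form

$$A(X)=\sum_{i=1}^pM_iXM_i^T-\sum_{j=1}^qN_jXN_j^T. \tag{1.4}$$

We determine the sufficient pairs to leading order as $\min(m,n)\to\infty$. In this limit only the total $p+q$ matters. In fact $(\theta+o(1))mn$ positive terms and $o(mn)$ negative ones represent every operator.

For operators on all square matrices, the analogous numbers are read off from a uniquely determined coefficient matrix; see Konstantinov, Mehrmann and Petkov [9]. On $\mathcal S^n$ the coefficient matrix is far from unique, and the problem is to choose it well. When negative terms are forbidden, the question concerns sums of squares of bilinear forms, for which see [3, 4, 10]. We know of no earlier determination of $\ell(m,n)$.

The closest results concern generic subspaces. Suppose that every biquadratic form lies in the ideal generated by $r$ fixed bilinear forms. Then $\ell(m,n)\le r$. This spanning condition is dual to the test of Johnston, Lovitz and Vijayaraghavan [8] for the absence of rank one matrices in a subspace. Dastidar, Weicht and Wein [5] verify it for $r\approx mn/2$ and conjecture it for $r\approx\theta mn$. Even their conjecture would give only twice the leading term in (1.3). The general comparison between maximum and typical ranks [2] also loses a factor of two.

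We avoid this loss by finding generators that satisfy a nondegenerate quadratic relation. This forces us to use special generators, built from small product blocks. Two borrowed ideas enter the construction. One is the four-cycle case of the theorem of He, Li, Sun and Zhang [6] that Shearer's bound is tight for the quantum local lemma, as conjectured in [11]. The other is a subspace of Johnston [7]. We prove the versions that we need.

## 2 Operators and Biquadratic Forms.

Let $\mathcal B$ be the space of bilinear forms $y^TMx$, where $x\in\mathbb R^n$ and $y\in\mathbb R^m$. Let $\mathcal Q$ be the space of biquadratic forms in $(x,y)$. The map

$$A\mapsto y^TA(xx^T)y$$

is injective, because the matrices $xx^T$ span $\mathcal S^n$. The operators and $\mathcal Q$ both have dimension $\binom{m+1}2\binom{n+1}2$, so it is an isomorphism.

It sends (1.1) to $(y^TMx)^2$ and (1.2) to $2(y^TMx)(y^TNx)$. Thus (1.4) expresses a biquadratic form as a signed sum of squares of bilinear forms. A product of two bilinear forms is a difference of two squares, and conversely. Therefore

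$$\ell(m,n)=\min\{p:(p,p)\text{ is sufficient}\}. \tag{2.1}$$

The lower bounds follow from a standard count of Gram matrices, as in [3].

**Theorem 1** *For all operators $A$ outside a set of measure zero, every representation (1.4) has*

$$p+q\ge\theta mn+\frac{m+n}4 .$$

*Moreover, every sufficient pair has $\min(p,q)\ge\max(m,n)$.*

**Proof.** A signed sum of $r\le mn$ squares is a quadratic form of rank at most $r$ in the $mn$ monomials $x_iy_j$. These quadratic forms make up an algebraic set of dimension $\binom{mn+1}2-\binom{mn-r+1}2$. Also,

$$\dim\mathcal Q=\binom{mn+1}2-\binom m2\binom n2 .$$

So the image of this set in $\mathcal Q$ has measure zero unless $\binom{mn-r+1}2\le\binom m2\binom n2$. That inequality implies

$$(mn-r)^2\le\tfrac12m(m-1)n(n-1)\le\tfrac12\left(m-\tfrac12\right)^2\left(n-\tfrac12\right)^2,$$

and hence

$$r\ge\theta mn+\frac{2m+2n-1}{4\sqrt2}\ge\theta mn+\frac{m+n}4 .$$

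Every form is a signed sum of at most $mn$ squares, so the first statement follows.

For the second, consider $|x|^2|y|^2$. If $p<\max(m,n)$, any $p$ bilinear forms have a common zero with $x\ne0$ and $y\ne0$. At this point a signed sum of squares whose positive part consists of these forms is nonpositive, so it is not $|x|^2|y|^2$. The form $-|x|^2|y|^2$ gives the bound on $q$. $\square$

## 3 Null Relations.

To represent every operator, it is enough to represent the zero operator well. This is an instance of the known fact that a quadratic map with a regular zero is onto; see, for example, [1].

**Theorem 2** *Let $g_1,\dots,g_r\in\mathcal B$ and $\epsilon_1,\dots,\epsilon_r\in\{1,-1\}$ satisfy the following conditions:*

1. *$\sum_i\epsilon_ig_i^2=0$;*
2. *$g_1\mathcal B+\dots+g_r\mathcal B=\mathcal Q$;*
3. *at most $p$ of the signs are positive and at most $q$ are negative.*

*Then $(p,q)$ is sufficient.*

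**Proof.** Define $\Gamma:\mathcal B^r\to\mathcal Q$ by $\Gamma(u)=\sum_i\epsilon_iu_i^2$. Its derivative at $g$ is $u\mapsto2\sum_i\epsilon_ig_iu_i$, which is onto by condition 2. Hence the image of $\Gamma$ contains a neighborhood of $\Gamma(g)=0$. The image is closed under positive scaling, so it is all of $\mathcal Q$. $\square$

We shall satisfy condition 1 using quadratic forms that vanish on rank one matrices. The determinant of order two is such a form. It is nondegenerate, with two positive and two negative eigenvalues. Larger matrices allow very unequal signatures. The subspace in the next proof is the one used by Johnston [7] for partial transposes.

**Lemma 1** *Let $t\ge2$ be even. There is a nondegenerate quadratic form $\Phi$ on $\mathbb R^{t\times t}$ that vanishes on all matrices of rank at most one and has $\nu\le\min(2t-1,t^2/2)$ negative eigenvalues.*

**Proof.** For $Z=(z_{ij})$ and $2\le s\le2t$, put $f_s(Z)=\sum_{i+j=s}z_{ij}$. For $K>1$, put

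$$\Psi(Z)=\sum_sK^{s^2}\sum_{i+j=i'+j'=s}z_{ij'}z_{i'j},\qquad \Phi_0=\Psi-\sum_sK^{s^2}f_s^2 .$$

If $Z$ has rank at most one, then $z_{ij'}z_{i'j}=z_{ij}z_{i'j'}$, and so $\Phi_0(Z)=0$.

Use the variables $u_{ij}=K^{(i+j)^2/2}z_{ij}$. The terms of $\Psi$ with $i=i'$ add up to $\sum u_{ij}^2$. A term with $d=i-i'\ne0$ has $i+j'=s+d$ and $i'+j=s-d$, so it equals $K^{-d^2}u_{ij'}u_{i'j}$. Thus $\Psi$ is positive definite for large $K$. Then $\Phi_0$ is positive definite on the subspace where all $f_s$ vanish, which has codimension $2t-1$.

Let $J$ be a nonsingular skew-symmetric matrix of order $t$. The form $\Phi_1(Z)=\operatorname{tr}(Z^TJZJ^T)$ has the nonsingular symmetric matrix $J\otimes J$, and it vanishes on matrices of rank at most one. For all sufficiently small $\varepsilon\ne0$, the form $\Phi_0+\varepsilon\Phi_1$ is nondegenerate and is still positive definite on the subspace above. Take $\Phi$ to be this form or its negative, whichever has fewer negative eigenvalues. $\square$

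## 4 Covering by Tiles.

In this section we satisfy condition 2 of Theorem 2 with few blocks of bilinear forms, each block being the entries of a $t\times t$ matrix of rank at most one. The integer $t\ge1$ is fixed throughout.

**Definitions.**

1. A *tile* in $V\times W$ is a pair $(D,E)$ of linear maps $D:\mathbb R^t\to V$ and $E:\mathbb R^t\to W$. They need not be injective.

2. Suppose that $V'\subseteq V$ and $W'\subseteq W$ have dimensions $tu$ and $tv$. Split each into a direct sum of subspaces of dimension $t$. The $uv$ pairs of summands, with chosen bases, give a list of tiles called a *tiling* of $V'\times W'$.

3. Let $F(v_1,v_2,w_1,w_2)$ be a four-linear form on $V_1\times V_2\times W_1\times W_2$. A list of tiles in $V_i\times W_j$ *kills $F$ in position $(i,j)$* if, for each tile $(D,E)$ of the list, $F$ vanishes whenever $v_i\in\operatorname{range}D$ and $w_j\in\operatorname{range}E$. The other two arguments are arbitrary.

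4. Four lists, one for each position, form a *cover* if the only form killed in all four positions is zero.

A tiling of $V'\times W'$ kills $F$ in position $(i,j)$ exactly when $F$ vanishes for all $v_i\in V'$ and $w_j\in W'$. Adding tiles to a cover leaves it a cover.

Lists of prescribed lengths form a vector space. A property holds for *generic* lists if it holds outside the zero set of a nonzero polynomial. Being a cover means that a certain matrix, whose entries are polynomials in the tiles, has full column rank. So one example of a cover shows that generic lists of the same lengths are covers. The same is true when one list must serve in several positions, or when $F$ is confined to a fixed subspace. Finitely many generic properties can be imposed together, and a generic property pulls back to a generic property under a surjective linear map.

Put $\sigma=2\theta=2-\sqrt2$. This number satisfies

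$$(2-\sigma)(1-\sigma)=\sigma. \tag{4.1}$$

For a positive integer $b$, let $\delta(b)$ be the distance from $\sigma b$ to the nearest integer, and let

$$\Delta(b)=\delta(b)+10-\frac9b .$$

Then $\delta(b)\le\Delta(b)\le21/2$ and $\Delta(1)=\sqrt2$. We use three counting functions:

$$\begin{aligned}
h_0(a,b)&=\sigma ab+2a\,\delta(b)+b\,\delta(a),\\
h_1(a,b)&=\sigma ab+2a\,\Delta(b)+b\,\delta(a),\\
h_2(a,b)&=\sigma ab+2a\,\Delta(b)+b\,\Delta(a).
\end{aligned}$$

They will count the tiles in covers by four lists, by two lists, and by one list.

We begin with four independent lists. Splitting one factor and combining the resulting conditions by genericity is an idea from [6]. Here we must also respect the tiles and control the rounding.

**Lemma 2** *Let $\dim V_i=2ta_i$ and $\dim W_j=tb_j$, with $a_i,b_j\ge1$. Generic lists $\mathcal T_{ij}$ of $\lfloor h_0(a_i,b_j)\rfloor$ tiles in $V_i\times W_j$ form a cover.*

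**Proof.** Let $\alpha$ and $\beta_j$ be the integers nearest to $\sigma a_2$ and $\sigma b_j$. Choose splittings

$$V_1=V^1\oplus V^2,\qquad V_2=V^+\oplus V^-,\qquad W_j=W_j^+\oplus W_j^-,$$

with $\dim V^1=\dim V^2=ta_1$, $\dim V^+=t\alpha$ and $\dim W_j^+=t\beta_j$.

We shall use tilings of $V^j\times W_j^+$, of $V^+\times W_j$, and of $V^-\times W_j^-$. Their lengths satisfy

$$\begin{aligned}
a_1\beta_j&\le\sigma a_1b_j+a_1\delta(b_j)\le h_0(a_1,b_j),\\
\alpha b_j&\le\sigma a_2b_j+b_j\delta(a_2)\le h_0(a_2,b_j),\\
(2a_2-\alpha)(b_j-\beta_j)&\le\big((2-\sigma)a_2+\delta(a_2)\big)\big((1-\sigma)b_j+\delta(b_j)\big)\le h_0(a_2,b_j).
\end{aligned}$$

The last step uses (4.1) and $(1-\sigma)b_j+\delta(b_j)\le b_j$. We pad short lists with zero tiles.

For $j=1,2$, consider the following property of the pair $(\mathcal T_{21},\mathcal T_{22})$:

> $(\ast_j)$ A form on $V^j\times V_2\times W_1\times W_2$ is zero if it vanishes for all $w_j\in W_j^+$ and is killed by $\mathcal T_{21}$ and $\mathcal T_{22}$ in their positions.

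To see that $(\ast_j)$ can hold, let $j'=3-j$. Let $\mathcal T_{2j'}$ tile $V^+\times W_{j'}$, and let $\mathcal T_{2j}$ tile $V^-\times W_j^-$. The form then vanishes when $w_j\in W_j^+$, when $v_2\in V^+$, and when $(v_2,w_j)\in V^-\times W_j^-$. So it is zero.

The two examples are different, but each shows that its property is generic. We may therefore choose one pair satisfying both $(\ast_1)$ and $(\ast_2)$.

Finally, let $\mathcal T_{1j}$ tile $V^j\times W_j^+$. Suppose that $F$ is killed in all four positions. Its restriction to $v_1\in V^j$ vanishes for $w_j\in W_j^+$, and so is zero by $(\ast_j)$. Hence $F=0$. $\square$

To make the lists equal we shall split the spaces recursively. Rounding errors arise at every level of the recursion. The next lemma chooses the splittings so that these errors have a bounded sum.

**Lemma 3** *Every integer $b\ge2$ is a sum of positive integers $b_1+b_2$ such that*

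$$\Delta(b_1)+\delta(b_2)\le\Delta(b),\qquad \Delta(b_2)+\delta(b_1)\le\Delta(b).$$

**Proof.** Define integers by $(1+\sqrt2)^j=Q_j+P_j\sqrt2$ for $j\ge1$. The $P_j$ are the Pell numbers $1,2,5,12,\dots$. They satisfy $P_{j+1}\le5P_j/2$, $Q_j\ge P_j$ and $|Q_j^2-2P_j^2|=1$. Hence

$$\delta(P_j)\le|Q_j-\sqrt2P_j|\le\frac1{2P_j}.$$

Let $b_1$ be the largest Pell number not exceeding $5b/7$, and let $b_2=b-b_1$. Both lie between $2b/7$ and $5b/7$. The triangle inequality gives

$$\delta(b_1)+\delta(b_2)\le\delta(b)+2\delta(b_1)\le\delta(b)+\frac7{2b}.$$

Since $9/b_i\ge63/(5b)$, each left-hand side in the statement is at most

$$\delta(b)+\frac7{2b}+10-\frac{63}{5b}\le\Delta(b).\qquad\square$$

**Lemma 4** *Let $\dim V_i=2ta_i$ and $\dim W=tb$, with $a_i,b\ge1$. For $i=1,2$, let $\mathcal T_i$ be a generic list of $\lfloor h_1(a_i,b)\rfloor$ tiles in $V_i\times W$. Using $\mathcal T_i$ in both positions $(i,1)$ and $(i,2)$ gives a cover of $V_1\times V_2\times W\times W$.*

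**Proof.** We induct on $b$. It is enough to find one example. If $b=1$, we can tile all of $V_1\times W$, since $h_1(a_1,1)\ge2a_1$.

For $b\ge2$, take $b=b_1+b_2$ from Lemma 3. Write $W=W^1\oplus W^2$ with $\dim W^j=tb_j$, and let $\pi_j$ be the projections. Put

$$k_{ij}=\lfloor h_0(a_i,b_j)\rfloor,\qquad e_i=\max_j\big(\lfloor h_1(a_i,b_j)\rfloor-k_{ij}\big)\ge0 .$$

Choose generically a list $\mathcal T_{ij}$ of $k_{ij}$ tiles in $V_i\times W^j$ and a list $\mathcal E_i$ of $e_i$ tiles in $V_i\times W$. Let $\mathcal T_i$ be the concatenation of $\mathcal T_{i1}$, $\mathcal T_{i2}$ and $\mathcal E_i$. By Lemma 3, its length is at most

$$\max\big\{h_1(a_i,b_1)+h_0(a_i,b_2),\;h_1(a_i,b_2)+h_0(a_i,b_1)\big\}\le h_1(a_i,b).$$

Suppose that $F$ is killed in all four positions. By Lemma 2, applied to the lists $\mathcal T_{ij}$, it vanishes on $V_1\times V_2\times W^1\times W^2$. Interchanging its last two arguments shows that it also vanishes on $V_1\times V_2\times W^2\times W^1$. So if one of the last two arguments lies in $W^j$, the other may be replaced by its projection to $W^j$.

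It follows that the restriction of $F$ to $V_1\times V_2\times W^j\times W^j$ is killed, in positions $(i,1)$ and $(i,2)$, both by $\mathcal T_{ij}$ and by the projected tiles

$$(D,\pi_jE),\qquad (D,E)\in\mathcal E_i .$$

For each $j$, projection is a surjective linear map on lists. So for $i=1,2$ we have generic lists in $V_i\times W^j$ of lengths $k_{ij}+e_i\ge\lfloor h_1(a_i,b_j)\rfloor$. By induction the restriction is zero. Hence $F=0$. $\square$

The point of this construction is that the extra tiles $\mathcal E_i$ serve both halves of $W$ at once. We now repeat it on the other side.

**Lemma 5** *Let $\dim V=2ta$ and $\dim W=tb$, with $a,b\ge1$. A generic list of $\lfloor h_2(a,b)\rfloor$ tiles in $V\times W$, used in all four positions, is a cover of $V\times V\times W\times W$.*

**Proof.** We induct on $a$. If $a=1$, we can tile all of $V\times W$, since $h_2(1,b)\ge(\sigma+\sqrt2)b=2b$.

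For $a\ge2$, take $a=a_1+a_2$ from Lemma 3. Write $V=V^1\oplus V^2$ with $\dim V^i=2ta_i$, and let $\pi_i$ be the projections. Choose generically a list $\mathcal T_i$ of $\lfloor h_1(a_i,b)\rfloor$ tiles in $V^i\times W$, and a list $\mathcal E$ of

$$\max_i\big(\lfloor h_2(a_i,b)\rfloor-\lfloor h_1(a_i,b)\rfloor\big)$$

tiles in $V\times W$. The total length is at most

$$\max\big\{h_2(a_1,b)+h_1(a_2,b),\;h_2(a_2,b)+h_1(a_1,b)\big\}\le h_2(a,b).$$

Suppose that the concatenated list kills $F$ in all four positions. By Lemma 4, $F$ vanishes on $V^1\times V^2\times W\times W$ and on $V^2\times V^1\times W\times W$. Its restriction to $V^i\times V^i\times W\times W$ is therefore killed in all four positions by $\mathcal T_i$ and by the tiles $(\pi_iD,E)$ with $(D,E)\in\mathcal E$. These form a generic list of at least $\lfloor h_2(a_i,b)\rfloor$ tiles, so the restriction is zero by induction. Hence $F=0$. $\square$

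We return to bilinear forms. A tile $(D,E)$ in $\mathbb R^m\times\mathbb R^n$ defines the $t\times t$ matrix

$$Z(x,y)=(D^Ty)(E^Tx)^T. \tag{4.2}$$

Its entries belong to $\mathcal B$, and its rank is at most one for all $x$ and $y$.

**Theorem 3** *Let $m,n,t\ge1$, and put $a=\lceil m/(2t)\rceil$ and $b=\lceil n/t\rceil$. There are*

$$k\le\sigma ab+21a+\tfrac{21}2\,b \tag{4.3}$$

*matrices $Z_1,\dots,Z_k$ of the form (4.2) such that the products of their entries with elements of $\mathcal B$ span $\mathcal Q$.*

**Proof.** Take the list of Lemma 5. Its length satisfies (4.3), because $\Delta\le21/2$. Compose its tiles with surjective linear maps $V\to\mathbb R^m$ and $W\to\mathbb R^n$. The result is again a cover, since a nonzero form killed by the new list would pull back to a nonzero form killed by the old one.

Suppose that a linear functional $\lambda$ on $\mathcal Q$ vanishes on all the products in the statement. Then

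$$F(v_1,v_2,w_1,w_2)=\lambda\big((v_1^Ty)(v_2^Ty)(w_1^Tx)(w_2^Tx)\big)$$

is killed in all four positions. So $F=0$, and hence $\lambda=0$. $\square$

## 5 The Number of Terms.

Take $t=2$ in Theorem 3. The identity

$$\det Z_1+\dots+\det Z_k=0$$

holds because each $Z_i$ has rank at most one. Write each determinant as a sum of two squares minus two squares. The four bilinear forms that appear have the same span as the entries of $Z_i$. Theorem 2 therefore shows that $(2k,2k)$ is sufficient.

Here $a\le(m+3)/4$ and $b\le(n+1)/2$, so (4.3) gives

$$2k\le\frac\sigma4(m+3)(n+1)+\frac{21}2(m+n+4)\le\frac\theta2\,mn+11(m+n+4).$$

Together with (2.1) and Theorem 1, this proves our first main result.

**Theorem 4** *For all $m,n\ge1$, every linear operator $A:\mathcal S^n\to\mathcal S^m$ satisfies*

$$\ell(A)\le\frac{2-\sqrt2}4\,mn+11(m+n+4),$$

*and almost every such operator satisfies*

$$\ell(A)\ge\frac{2-\sqrt2}4\,mn+\frac{m+n}8 .$$

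Larger tiles allow us to choose the signs.

**Theorem 5** *Let $t$ be even, with $2\le t\le\min(m,n)$. The pair $(p,q)$ is sufficient whenever*

$$p+q\ge\theta mn+28\,t(m+n)\qquad\text{and}\qquad\min(p,q)\ge\frac{mn}t+56(m+n).$$

**Proof.** Take $Z_1,\dots,Z_k$ from Theorem 3, and take $\Phi$ and $\nu$ from Lemma 1. From (4.3), $a\le m/(2t)+1$ and $b\le n/t+1$, we obtain

$$(k+1)t^2\le\theta mn+11.1\,t(m+n)+33.1\,t^2\le\theta mn+28\,t(m+n),$$

where the last step uses $t\le(m+n)/2$. Consequently

$$(k+1)t^2\le p+q,\qquad k\nu\le2kt\le\frac{2\theta mn}t+56(m+n)\le\min(p,q). \tag{5.1}$$

For $0\le j\le k$, we have the identity

$$\sum_{i\le j}\Phi(Z_i)-\sum_{i>j}\Phi(Z_i)=0 .$$

Diagonalizing $\Phi$ turns its left-hand side into a signed sum of $kt^2$ squares. Because $\Phi$ is nondegenerate, the bilinear forms being squared have the same span as the entries of the $Z_i$. So conditions 1 and 2 of Theorem 2 hold. The numbers of positive and negative signs are

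$$p_j=k\nu+j(t^2-2\nu),\qquad q_j=kt^2-p_j .$$

By (5.1), $p_0\le p$. Choose the largest $j$ with $p_j\le p$. If $j=k$, then $q_j=k\nu\le q$. Otherwise $p_j>p-t^2$, and so $q_j<(k+1)t^2-p\le q$. In both cases Theorem 2 applies. $\square$

Now fix $\alpha,\beta>0$, and fix an even $t$ with $1/t<\min(\alpha,\beta)$. If $\alpha+\beta>\theta$, Theorem 5 shows that $(\lfloor\alpha mn\rfloor,\lfloor\beta mn\rfloor)$ is sufficient for all large $m$ and $n$. If $\alpha+\beta\le\theta$, Theorem 1 shows that it is never sufficient. This is the second claim of the abstract.

We may also let $t$ grow. Put $\mu=\min(m,n)\ge4$, and choose an even $t$ between $\sqrt\mu/2$ and $\sqrt\mu$. Since $m+n\le2mn/\mu$, every operator has a representation (1.4) with

$$p=\theta mn+O\!\left(\frac{mn}{\sqrt\mu}\right),\qquad q=O\!\left(\frac{mn}{\sqrt\mu}\right).$$

This holds even for $A(X)=-\operatorname{tr}(X)I$. The negative terms cannot be dispensed with, since Theorem 1 requires at least $\max(m,n)$ of them.

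We have determined the order of the term after $\theta mn/2$ in (1.3), but not its coefficient. The case $m=2$ shows that counting dimensions does not always give the exact answer. The count in the proof of Theorem 1 asks for about $n/2$ Lyapunov terms, whereas

$$\ell(2,n)=2\lceil n/2\rceil .$$

For the upper bound, cover $\mathbb R^2\times\mathbb R^n$ by $\lceil n/2\rceil$ tiles with $t=2$, and argue as for Theorem 4. For the lower bound, Theorem 1 gives $\ell(2,n)\ge n$. If $n$ is odd, any $n$ bilinear forms have a common zero with $x\ne0$ and $y\ne0$, because their coefficient determinant is a form of odd degree in $y\in\mathbb R^2$. So $|x|^2|y|^2$ is not a sum of $n$ products of bilinear forms, and $\ell(2,n)\ge n+1$.
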